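# No-Regret Learning in Turn-Based Games Requires High Local Switching Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** The local switching cost of a reinforcement learning algorithm counts the policy entries that it rewrites. Bai, Xie, Jiang and Wang showed that $O(H^3SA\log K)$ such changes suffice for $\sqrt K$ regret in an episodic MDP, even if an adversary picks the initial states. We show that no guarantee of this form survives once the adversary may also move inside the episode. In turn-based zero-sum games, the least local switching cost compatible with sublinear regret is $\Theta(H^2S^2A)$, although $HSA$ global switches suffice. With adversarial initial states, a cost quadratic in $S$ is forced already for $H=4$, two actions and polynomially many episodes. Our main result determines what a smaller budget can achieve. With two actions and $n$ switches per state, where $n\lesssim\sqrt S$ and $\log n\lesssim H$, the minimax regret for large $K$ is $K\min\{H,H^2/n\}$ up to a factor $O(\log n)$.

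## 1 Introduction

This paper studies how much of its policy a reinforcement learning (RL) agent must rewrite in order to learn. Bai, Xie, Jiang and Wang [1] introduced two measures of this. The *global* switching cost counts how often a new policy is deployed. The *local* switching cost counts the states at which the action changes. They proved that Q-learning with a delayed update schedule has $\sqrt K$ regret over $K$ episodes and local switching cost $O(H^3SA\log K)$. In particular, the number of changes per state does not grow with the number of states.

The local measure is the relevant one when each entry of a policy is reviewed or installed separately, as with the rules of a treatment protocol. Such systems often face a competitor, or a disturbance that is best treated as worst-case. The guarantee of [1] already tolerates an adversary who chooses where each episode starts. We ask whether it can be strengthened to an adversary who also makes later moves.

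There is reason to expect so. Optimistic algorithms extend from MDPs to turn-based games, and these games have deterministic optimal policies. The global switching cost also stays small, as we verify below. The difference is that an adversary can hold a move back, and so decide *when* the learner finds out about it. We show that this alone makes local switching expensive.

Our contributions are as follows.

- We prove that with $n$ switches per state the regret is $\Omega(K\min\{H,H^2/n\}/\log n)$, even with a fixed initial state (Section 4). The budget of [1] therefore forces nearly linear regret in games.
- We prove that sublinear regret requires local switching cost $\Omega(H^2S^2A)$. With adversarial initial states, $\Omega(HS^2)$ is required after only polynomially many episodes. In both cases the adversary makes at most one move inside each episode (Section 5).
- We give a lazy optimistic algorithm that matches the first bound up to $O(\log n)$ for two actions, and the bound $H^2S^2A$ up to a constant. It attains sublinear regret with $HSA$ global switches. The two costs thus differ by the largest possible factor, of order $HS$ (Section 7).

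The lower bounds hold for randomized algorithms and stochastic policies, against an adversary who sees only past trajectories. They concern games, and do not improve the known lower bounds for MDPs.

### 1.1 Prior work

**Low switching cost in MDPs.** Besides their upper bound, Bai et al. [1] give an $\Omega(HSA)$ lower bound for no-regret algorithms. Zhang, Zhou and Ji [2] reduce the local cost to $O(H^2SA\log K)$; see [3] for later model-free algorithms. Qiao et al. [4] show that, when $S\le A^{H/2}$, the optimal global cost is $\Theta(HSA\log\log K)$ for $\sqrt K$ regret and $\Theta(HSA)$ for sublinear regret. We know of no earlier lower bound on local switching cost in a fixed tabular environment that is superlinear in $S$.

**Learning against an opponent.** Comparing the learner with the value of the game goes back to R-max [5], and is standard in online learning of Markov games [6, 7, 8]. Qiao and Wang [9] study limited adaptivity in self-play. There the learner controls both players, so no move can be held back.

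**Switching under adversarial losses.** When losses change arbitrarily and the benchmark is the best fixed policy, even the global switching cost must be polynomial in $K$ [10, 11]. Here the game is fixed, the benchmark is weaker, and only the local cost is large. Our adversary's tactic of invalidating whichever option the learner has just paid for is familiar from lower bounds for paging [12].

## 2 Problem setup

An episodic turn-based game has horizon $H$, $S$ states, $A$ actions, transition kernels $\mathbb P_h(\cdot\mid x,a)$ and deterministic rewards $r_h(x,a)\in[0,1]$. Each pair $(h,x)$ is owned by either the learner or the adversary, and the owner chooses the action. Ownership is known to the learner, while transitions and rewards are not.

Set $V^\star_{H+1}=0$ and $Q_h^\star=r_h+\mathbb P_hV^\star_{h+1}$. The value $V_h^\star(x)$ is $\max_aQ^\star_h(x,a)$ at the learner's states and $\min_aQ^\star_h(x,a)$ at the adversary's. If the learner owns every state, this is the model of [1].

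Before episode $k$, the learner deploys a Markov policy $\pi_k$. It may use private randomness and all past trajectories, including the adversary's actions. The initial state $x_1^k$ is either fixed or chosen by the adversary. In our lower bounds, the adversary knows the game and sees only past trajectories. In our upper bound, it may also see $\pi_k$.

**Regret.** We define
$$\mathrm{Regret}(K)=\sum_{k=1}^K\Big[V_1^\star(x_1^k)-\sum_{h=1}^Hr_h(x_h^k,a_h^k)\Big].$$
For an MDP, its expectation is the usual expected regret. In a game, the learner can earn *credit* (negative regret) while the adversary plays suboptimally, and may spend it later.

**Miscellaneous notation.** We write $c$ and $C$ for sufficiently small and sufficiently large positive absolute constants. The notation $\widetilde O$ hides logarithmic factors. A *layer* is the set of states at one step.

### 2.1 Local and global switching cost

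**Definition.** For policies $\pi,\pi'$, let
$$n_{\rm switch}(\pi,\pi')=\sum_{(h,x)}\mathrm{TV}\big(\pi^h(x),\pi'^h(x)\big),$$
where the sum is over the learner's states and TV is total variation distance. The local and global switching costs of an algorithm are
$$N_{\rm switch}=\sum_{k<K}n_{\rm switch}(\pi_k,\pi_{k+1}),\qquad N^{\rm gl}_{\rm switch}=\sum_{k<K}\mathbf 1\{\pi_k\ne\pi_{k+1}\}.$$

**Remark.** For deterministic policies these are the definitions of [1]. For stochastic policies, $n_{\rm switch}$ is at most the number of changed entries, so our lower bounds apply to that count too. We always have $N_{\rm switch}\le HS\cdot N^{\rm gl}_{\rm switch}$.

## 3 Forcing a bank of states to switch

We begin with the device that all our constructions use.

A **bank** of length $t$ and width $u$ has $w=tu$ learner states, with $u$ in each of $t$ consecutive layers. An episode that enters the bank visits exactly one of them, chosen uniformly at random. This is implemented by one waiting state per layer. At the visited state, action $1$ selects *exit* $1$ and any other action selects exit $0$. Two further states per layer carry the exit to the end of the bank, so the bank occupies at most $u+3$ states per layer.

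Let $q_b(\pi)$ be the probability of exit $b$ under $\pi$, given entry. It is an average over the $w$ states, so changing it by $\delta$ costs at least $w\delta$ in local switching.

The adversary monitors a bank by a sequential **test for exit $b$**, with an integer threshold $\lambda\ge 1$. The test keeps a score, initially $0$. An episode adds $1$ if it leaves the bank by exit $b$, adds $-3$ if it leaves by the other exit, and adds $0$ if it does not enter. The test *passes*, and stops, when the score reaches $\lambda$. A pass is *false* if $q_b(\pi_k)\le2/3$ in every episode of the test.

**Lemma 1** (Tests certify switching).

(a) A test started at a stopping time passes falsely with probability at most $e^{-\lambda/6}$.

(b) If $k<k'$, $q_b(\pi_k)>2/3$ and $q_{1-b}(\pi_{k'})>2/3$, then the switching cost on the bank between episodes $k$ and $k'$ is at least $w/3$.

The proof is in Appendix A.

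Suppose that exit $0$ currently pays slightly more than exit $1$. Once the bank passes a test for exit $0$, the adversary plays a move it has never used, which makes exit $0$ the worse one. It then repeats this with the exits exchanged. Each new move invites the learner to rewrite the entire bank.

The obstacle is credit. Each new move also lowers the apparent value of the game, so the learner's earlier rewards turn out to have exceeded the benchmark. The learner can spend this credit on ignoring later changes. The constructions below differ in how they control it.

## 4 Regret under a local switching budget

This section presents our main construction, in which the learner never earns credit.

### 4.1 Description of the hard game

**High-level idea.** The learner chooses among many banks that look equally good. Exactly one of them stays good, which keeps the value of the game constant. Each of the others is spoiled after the learner has paid to set it, and is reused in the next round with its exits reversed. Placing such choices in series makes the losses add up over the horizon.

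**The game.** Let $L=2^d\ge4$, and assume $S\ge4L^2$ and $H\ge16d$. Put
$$G=\lfloor H/4\rfloor,\qquad m=\lfloor H/(16d)\rfloor,\qquad g=\min\{1,G/L\}.$$
The game has two actions and $m$ blocks, each containing $L$ banks. It is specified by permutations $D_1,\dots,D_m$ of $[L]$, and we call $D_i(z)$ the *depth* of bank $(i,z)$. A player chooses among $2^t$ options through a binary tree of $t$ layers that it owns. Unspecified rewards are zero.

1. *Opening.* From the fixed initial state, the adversary chooses $j\in[L]$. The learner receives $jg$, spread evenly over $G$ steps, and arrives at a state called hub $(1,j)$.
2. *Choosing a bank.* At hub $(i,j)$ with $i\le m$, the learner chooses $z\in[L]$. If $D_i(z)<j$, the episode moves to an absorbing sink. Otherwise it enters bank $(i,z)$, which has length $d$ and width $\lfloor S/(2L)\rfloor$. All hubs of a block share the same banks.
3. *Leaving a bank.* After exit $b$ of bank $(i,z)$, the adversary chooses $(j',\sigma)\in[L]\times\{0,1\}$. Let $\ell$ be whichever of $D_i(z)$ and $D_i(z)+1$ has the parity of $b$. If $j'+\sigma\le\ell$, the option is *effective*: it pays $(1-\sigma)g$ and leads to hub $(i+1,j')$. Any other option acts like $(1,0)$, which is always effective.
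4. *Closing.* From hub $(m+1,j)$, the learner receives $(L+1-j)g$, spread evenly over $G$ steps, and moves to the sink.

**The adversary.** It plays rounds $j=1,\dots,L/2$, and in round $j$ it chooses $j$ in the opening. At the start of the round, every bank of depth at least $j$ is declared *open* and begins a test for exit $j\bmod2$. After an open bank, the adversary chooses $(j,0)$ on exit $j\bmod 2$ and $(j,1)$ on the other exit. When bank $(i,z)$ passes its test, there are two cases.

- If $D_i(z)>j$, the bank is *rejected*. For the rest of the round, the adversary chooses $(j,1)$ on both of its exits.
- If $D_i(z)=j$, block $i$ is *finished*, and its other tests are abandoned.

The round ends, and any remaining tests are abandoned, once fewer than $m/48$ blocks are unfinished. After round $L/2$, the adversary keeps its final choices and runs no more tests.

### 4.2 Regret lower bound

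**Theorem 2** (Regret with $n$ switches per state). Let $n\ge2$, $S\ge Cn^2$, $H\ge C\log n$ and $K\ge Cn^2\log(Hn)$. Suppose an algorithm satisfies $\mathbb E[N_{\rm switch}]\le nHS$ in every two-action game with a fixed initial state, against every adversary. Then for some such game and adversary,
$$\mathbb E[\mathrm{Regret}(K)]\ \ge\ \frac{cK}{\log n}\,\min\Big\{H,\frac{H^2}{n}\Big\}.$$

The budget of [1] corresponds to $n=O(H^2\log K)$. At that budget, Theorem 2 gives regret $K/\mathrm{polylog}(K)$. Its hypotheses hold, for example, when $H$ is large, $S=H^5$, and $K$ is any fixed higher power of $H$. So no change of bonuses, step sizes or update schedule can extend the guarantee of [1] to games.

Taking $n=H$ shows that, for $S\ge CH^2$, even $H^2S$ switches leave the regret within a logarithmic factor of the trivial bound $HK$. Taking $n=c\sqrt S$ shows that, for $H\ge C\log S$, regret $\mathrm{poly}(H,S)\sqrt K$ needs $\Omega(HS^{3/2})$ switches once $K$ is a large enough polynomial.

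Section 6 outlines the proof, and Appendix B gives it in full.

## 5 The switching cost of no-regret learning

We next ask how large the budget must be before the regret can become sublinear.

**Theorem 3** (Quadratic lower bounds). Let $H\ge4$, $S\ge16$ and $A\ge2$. Consider games in which the adversary makes at most one move inside each episode. Suppose an algorithm has $\mathbb E[\mathrm{Regret}(K)]\le R$ in all such games, against all adversaries.

(a) *Fixed initial state.* If $H\le R\le cHK$, then for some game and adversary,
$$\mathbb E[N_{\rm switch}]\ge cHS\min\{HSA,\ \log(HK/R)\}.$$

(b) *Adversarial initial states.* If $K\ge CS^2\log S$ and $R\le cHK/S^2$, then for some game and adversary,
$$\mathbb E[N_{\rm switch}]\ge cHS^2.$$

Bai et al. expected that their factor $\log K$ could be removed in MDPs. Part (a) shows that in games it is necessary for $\sqrt K$ regret, until the cost reaches order $H^2S^2A$.

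Reaching that level in part (a) takes exponentially many episodes, because the learner's credit grows geometrically. Part (b) removes the credit by using the adversarial initial states of [1]. Each reversal of the bank uses a new initial state. That state has a safe action, which keeps its value from falling much afterwards. The proof is in Appendix C.

## 6 Proof overview of Theorem 2

The proof has three steps.

(i) *No episode earns credit.* Every choice in the opening has the same value, because every block contains a bank of depth exactly $j$. The regret of an episode is at least $g$ times the number of blocks in which the learner fails to collect $g$ (Lemma 6).

(ii) *Unfinished rounds are costly.* A block that usually pays $g$ makes its tests pass. Hence, until the rounds end, the learner loses $\Omega(mg)$ per episode on average (Lemma 7).

(iii) *Ending the rounds requires many switches.* With random depths, the learner must certify a uniformly random number of banks before it finds the one that stays good. Consecutive rounds test opposite exits, so in expectation a constant fraction of the banks reverse in each pair of rounds. The total cost is $\Omega(LHS)$ (Lemma 8).

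If $L$ is a large multiple of $n$, the learner cannot afford to end the rounds, and its regret is $\Omega(mgK)$.

The hub label $j$ is responsible for the second factor of $H$. Over the rounds, the apparent value of a bank declines by up to $Lg$, which can be of order $H$. If this decline were taken from the rewards in each block, $m$ blocks would exceed the available reward. Instead it is carried by the label and charged once, in the closing. Only the learner's mistakes are charged in every block.

## 7 Matching upper bounds

The following algorithm combines three known ideas: optimistic planning in games [5, 7], the batch schedules of [13, 14], and a tolerance for small changes as in Delayed Q-learning [15].

**Algorithm 1** (Lazy optimistic value iteration). The inputs are an integer $J\ge1$ and a tolerance $\Delta\ge0$. Set
$$\kappa=\frac K{SA},\quad \beta=\frac1{2-2^{-J}},\quad \iota=\log(HSAJK),\quad t_j=\big\lceil\kappa^{\beta(2-2^{1-j})}\big\rceil\ \ (j\in[J]).$$
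Initialize $Q_h\equiv V_h\equiv H$ for $h\le H$ and $V_{H+1}\equiv0$, and let $\pi$ be any deterministic policy. After each episode in which the visit count of some triple $(h,x,a)$, of either owner, reaches some $t_j$, do the following.

1. For each such triple, let $\widehat{\mathbb P}_h(\cdot\mid x,a)$ be its empirical transition law, and set $\gamma_h(x,a)=H\sqrt{2(S+\iota)/t_j}$.
2. For $h=H,\dots,1$, update $Q_h\leftarrow\min\{Q_h,\ r_h+\widehat{\mathbb P}_hV_{h+1}+\gamma_h\}$ at every triple that has an estimate. Set $V_h(x)$ to $\max_aQ_h(x,a)$ or $\min_aQ_h(x,a)$, according to the owner.
3. At each learner state with $Q_h(x,\pi^h(x))<V_h(x)-\Delta$, switch to a maximizing action.

**Theorem 4.** For $K\ge SA$ and any adversary, Algorithm 1 satisfies
$$N^{\rm gl}_{\rm switch}\le HSAJ,\qquad N_{\rm switch}\le\min\{H^2S^2AJ,\ H^2SA/\Delta\},$$
$$\mathbb E[\mathrm{Regret}(K)]\le H\Delta K+O\big(JH^2SA\sqrt{S+\iota}\;\kappa^\beta\big).$$

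The proof is in Appendix D. For $J=1$ we have $\beta=2/3$. For $J=\lceil\log_2\log_2K\rceil$ we have $\kappa^\beta\le2\sqrt\kappa$, so the last term is $\widetilde O(H^2S\sqrt{AK})$.

**Corollary 5.**

(a) Fix $H\ge4$, $S\ge16$ and $A\ge2$. The least local switching budget that permits worst-case regret $o(K)$ is $\Theta(H^2S^2A)$. A global budget of $HSA$ suffices.

(b) Let $A=2$, assume the hypotheses of Theorem 2, and let $K\ge n^2S^2\,\mathrm{polylog}(HSK)$. The minimax regret under the budget $nHS$ is $K\min\{H,H^2/n\}$ up to a factor $O(\log n)$.

*Proof.* For (a), combine Theorem 3(a) with Theorem 4 for $J=1$ and $\Delta=0$. For (b), combine Theorem 2 with the trivial bound $HK$ and with Theorem 4 for $\Delta=AH/n$ and $J=\lceil\log_2\log_2K\rceil$. ∎

## 8 Conclusion

A local switching cost nearly linear in $S$ is achievable against an adversary who chooses initial states, but not against one who makes one further move. In games, the threshold for sublinear regret is $\Theta(H^2S^2A)$. For much smaller budgets and two actions, ignoring small changes in the value estimates is optimal up to a logarithmic factor.

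Three questions remain open here.

1. With a fixed initial state, two actions, $H\ge C\log S$ and polynomial $K$, the cost of $\sqrt K$ regret lies between $\Omega(HS^{3/2})$ and $\widetilde O(H^2S^2)$. We do not determine the exponent of $S$.
2. We do not determine the dependence on $A$ in Corollary 5(b).
3. Our adversaries react to past trajectories. The cost against oblivious adversaries may be smaller.

## Appendix A. Proof of Lemma 1

(a) Condition on the past, on $\pi_k$, and on episode $k$ entering the bank. Since $\pi_k$ is Markov, the exit is $b$ with probability $q=q_b(\pi_k)$. If $q\le2/3$, then
$$q\cdot\tfrac65+(1-q)\big(\tfrac56\big)^3\le\tfrac45+\tfrac13\cdot\tfrac{125}{216}<1.$$
Consider $(6/5)^{\rm score}$, frozen just before the first episode with $q>2/3$. It is a nonnegative supermartingale starting at $1$, and a false pass takes it to $(6/5)^\lambda$. This has probability at most $(5/6)^\lambda\le e^{-\lambda/6}$.

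(b) The average $q_b$ falls by more than $1/3$. The total variation distances between $\pi_k$ and $\pi_{k'}$ at the $w$ states therefore sum to at least $w/3$. The triangle inequality gives the claim. ∎

## Appendix B. Proof of Theorem 2

We check the size and value of the game, bound the regret and the switching cost, and then combine the bounds. Throughout, $\lambda=\lceil6\log(32mL^2)\rceil$. There are at most $mL^2/2$ tests, so by Lemma 1(a) the probability of any false pass is at most $1/32$.

### B.1 Basics

The opening uses $d+G$ layers, each block uses $3d+1\le4d$, and the closing uses $G$. The total is at most $H/16+H/2+H/4\le H$.

Apart from the sink, a layer has at most $\max\{2L^2,\ S/2+3L\}\le S-1$ states. All rewards lie in $[0,1]$, since $g\le1$ and $Lg\le G$. Each bank has $w=d\lfloor S/(2L)\rfloor\ge dS/(4L)$ learner states. As $m\ge H/(32d)$,
$$mLw\ge HS/128.\tag{1}$$

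The adversary plays only effective options. Indeed, in round $j$, an open bank has $\ell\ge j$ on both exits, and by parity $\ell\ge j+1$ on the exit other than $j\bmod2$. A rejected bank has $\ell\ge j+1$ on both exits.

Say that block $i$ *pays* in an episode if the learner collects $g$ in that block.

**Lemma 6** (No credit). The regret of every episode is at least $g$ times the number of blocks that do not pay.

*Proof.* Define $W_i(j)=(m+1-i)g+(L+1-j)g$. We show by backward induction that hub $(i,j)$ has value $W_i(j)$. This holds for $i=m+1$ by construction.

For $i\le m$, an effective option $(j',\sigma)$ has value
$$(1-\sigma)g+W_{i+1}(j')=W_i(j'+\sigma).$$
The sums $j'+\sigma$ range over $[L+1]$, so an exit with parameter $\ell$ has value $W_i(\ell)$. Hence bank $(i,z)$ has value $W_i(D_i(z))$. Hub $(i,j)$ offers the sink or a bank of depth at least $j$, and one of these banks has depth exactly $j$. Its value is therefore $W_i(j)$.

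Every choice $j$ in the opening thus has value $jg+W_1(j)=(m+L+1)g$. Our adversary keeps the hub label constant within an episode, so the opening and closing together pay at most $(L+1)g$. The only other rewards come from the blocks that pay. ∎

### B.2 Regret while the rounds last

Let $\tau\le K$ be the number of episodes played in rounds $1,\dots,L/2$.

**Lemma 7.** On every sample path,
$$\mathrm{Regret}(K)\ge\frac{mg}4\Big(\frac\tau{48}-\frac{\lambda L^2}2\Big).$$

*Proof.* Consider a block that is unfinished at the start of an episode. Let $Z\in\{1,0,-3\}$ be the total change in its test scores during that episode. The block pays exactly when $Z=1$, so
$$\mathbf 1\{\text{the block does not pay}\}\ge(1-Z)/4.$$
Sum this over the first $\tau$ episodes and their unfinished blocks. Each such episode starts with at least $m/48$ unfinished blocks. The sum of all the $Z$ equals the sum of the final test scores, which is at most $\lambda mL^2/2$. Lemma 6 now gives the claim, since it also shows that later episodes have nonnegative regret. ∎

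### B.3 The cost of ending the rounds

Draw $D_1,\dots,D_m$ independently and uniformly. Let $\mathcal E$ be the event that all $L/2$ rounds end within $K$ episodes and no pass is false.

**Lemma 8.** If $\Pr[\mathcal E]\ge15/16$, then $\mathbb E[N_{\rm switch}]>2^{-16}LHS$.

*Proof.* Call the bank of depth $j$ in a block its *survivor* for round $j$. Let $u_j=L-j+1$ be the number of open banks in each block at the start of round $j$.

*Deferring the choice of survivors.* Up to any time in round $j$, only hubs with labels at most $j$ have been visited, and only effective options have been played. The interaction so far thus depends on $D_i$ only through the earlier survivors, and through whether each bank that has passed in round $j$ is the survivor. Conditional on this information and the interaction, the survivors of the unfinished blocks are independent and uniform among their open banks.

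We may therefore generate the permutations during the interaction. Draw independent variables $X_{i,j}$, each uniform on $[u_j]$. Declare the $X_{i,j}$-th bank of block $i$ to pass in round $j$ to be the survivor. If only $t<X_{i,j}$ banks pass, take the $(X_{i,j}-t)$-th remaining bank in index order. For rounds never played, use $t=0$.

In both descriptions, after $t$ rejections the next bank to pass is the survivor with probability $1/(u_j-t)$. In both, a survivor that is not found is uniform among the remaining banks. The joint laws therefore agree.

*Counting reversals.* Pair the rounds as $(j,j+1)$ with $j$ odd. There are $L/4$ pairs, each with $u_j\ge L/2$. Suppose block $i$ finishes in both rounds of a pair. The banks passing in the two rounds form subsets of sizes $X_{i,j}$ and $X_{i,j+1}$ of a set of size $u_j$. So the number that pass in both is at least
$$F_{i,j}=(X_{i,j}+X_{i,j+1}-u_j)_+\in[0,u_j].$$
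Conditioning on $X_{i,j+1}=x$ gives
$$\mathbb E[F_{i,j}]=\frac1{u_j(u_j-1)}\sum_{x=1}^{u_j-1}\frac{x(x+1)}2=\frac{u_j+1}6.$$

On $\mathcal E$, each bank that passes in both rounds incurs switching cost at least $w/3$ during those rounds, by Lemma 1(b). These costs add over banks and over pairs. Also, for each pair, fewer than $m/24$ blocks fail to finish in at least one of its rounds. Hence
$$N_{\rm switch}\ge\frac w3\sum_{j\text{ odd}}\Big(\mathbf 1_{\mathcal E}\sum_{i=1}^mF_{i,j}-\frac{mu_j}{24}\Big).$$
Since $\mathbb E[\mathbf 1_{\mathcal E}F_{i,j}]\ge u_j/6-u_j/16$, taking expectations yields
$$\mathbb E[N_{\rm switch}]\ge\frac w3\sum_{j\text{ odd}}\frac{mu_j}{16}\ge\frac{mL^2w}{384}.$$
By (1), this is at least $LHS/49152>2^{-16}LHS$. ∎

### B.4 Proof of Theorem 2

Let $L$ be the power of two with $2^{16}n\le L<2^{17}n$. For $C$ large enough, the hypotheses give $S\ge4L^2$, $H\ge16d$ and $K\ge1536\lambda L^2$.

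The switching budget and Lemma 8 imply $\Pr[\mathcal E^c]>1/16$. A false pass has probability at most $1/32$. So with probability at least $1/32$ the rounds do not all end, and then $\tau=K$. Lemma 7 gives
$$\mathbb E[\mathrm{Regret}(K)]\ge\frac{mg}4\Big(\frac K{1536}-\frac{\lambda L^2}2\Big)\ge\frac{mgK}{12288}.$$
Some fixed choice of the permutations attains at least this average. Finally, $m\ge cH/\log n$ and $g\ge c\min\{1,H/n\}$. ∎

## Appendix C. Proof of Theorem 3

### C.1 Construction

In this appendix, let $G=\lfloor(H-1)/3\rfloor\ge H/6$. Fix an integer $P$ with $2\le P\le G(A-1)S/4$, and set
$$g=\frac G{P+1},\qquad y_j=G-jg,\qquad\lambda=\lceil6\log(4P)\rceil.$$

The first layer contains the initial states, which we specify in each part below. Later layers have two absorbing states, WIN and LOSE. The only nonzero reward is $1$ at WIN in each of the layers $2G+2,\dots,3G+1$, for a total of $G$. Layers $2,\dots,G+1$ hold a single bank of width $S-5$, so it has $w\ge HS/12$ learner states.

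Layers $G+2,\dots,2G+1$ hold the adversary's states. For each exit $b$, split a set of $P+1$ *tickets*, numbered $1,\dots,P+1$, into intervals of size at most $A-1$. Give each interval its own state. After exit $b$, the episode visits the state of interval $I$ with probability $|I|/(P+1)$.

This fits, with one waiting state per exit and layer. Each exit has room for $\lfloor(S-4)/2\rfloor\ge S/4+1$ adversary states per layer, and hence for at least $P+1$ tickets in total.

At the state of $I$, the adversary chooses a number in $\{0,\dots,|I|\}$ and cancels that many of the lowest tickets of $I$. Surplus actions cancel nothing. Some tickets are *effective*. The next state is LOSE with probability equal to the fraction of $I$ that is both cancelled and effective, and is WIN otherwise.

We define games $\mathcal G_1,\dots,\mathcal G_P$, which differ only in their effective tickets. Let $\ell_b(j)$ be whichever of $j$ and $j+1$ has the parity of $b$. In $\mathcal G_p$, the effective tickets of exit $b$ are $1,\dots,\ell_b(p)$. The bank therefore has value $y_p$ in $\mathcal G_p$.

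The adversary for $\mathcal G_p$ plays stages $j=1,\dots,p$. In stage $j$, it cancels tickets $1,\dots,\ell_b(j)$ on each exit $b$, and runs a test for exit $j\bmod2$. The stage ends when the test passes. After stage $p$, the adversary keeps its final choices. These cancel all effective tickets, so the remaining episodes have nonnegative expected regret.

Only effective tickets are ever cancelled. Thus in stage $j$, the expected reward is $y_j$ after the tested exit and $y_j-g$ after the other. Moreover, the interaction up to the end of stage $j$ has the same law in all of $\mathcal G_j,\dots,\mathcal G_P$. Let $T_j$ be the common expected number of episodes in stage $j$.

**Lemma 9.** If $\sum_{j=1}^PT_j\le K/2$, then $\mathbb E[N_{\rm switch}]\ge PHS/288$ in $\mathcal G_P$.

*Proof.* If the stages do not all end, they occupy all $K$ episodes. By Markov's inequality, this has probability at most $1/2$. By Lemma 1(a), a false pass has probability at most $1/4$.

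So with probability at least $1/4$, there are episodes $k_1<\dots<k_P$ with $q_{j\bmod2}(\pi_{k_j})>2/3$ for every $j$. Lemma 1(b) gives
$$\mathbb E[N_{\rm switch}]\ge(P-1)w/12\ge PHS/288.\qquad∎$$

Let $Z_k$ be the change in the test score in episode $k$, and put $s_j=y_j-g/4$. Condition on the past, on $\pi_k$, and on entering the bank in stage $j$. If the tested exit has probability $q$, then the mean of $Z_k$ is $4q-3$, and the expected reward is
$$y_j-g(1-q)=s_j+\tfrac g4\,\mathbb E[Z_k].\tag{2}$$
The $Z_k$ sum to at most $\lambda$ over each stage. The stage of an episode is determined by the past, so we may sum (2) over the episodes of a stage.

### C.2 Fixed initial state

Use one initial state, from which every action enters the bank. Then $\mathcal G_p$ has value $y_p$.

An episode in stage $j<p$ has expected regret at least $y_p-y_j=-(p-j)g$. By (2), stage $p$ contributes expected regret at least $\frac g4(T_p-\lambda)$. The regret guarantee in $\mathcal G_p$ therefore implies
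$$T_p\le\alpha+4\sum_{j<p}(p-j)T_j,\qquad\text{where }\alpha=\lambda+4R/g.$$
Since $4\sum_{i\ge1}i7^{-i}=7/9$, induction gives $T_p\le\alpha7^p$.

We have $\lambda\le7P$, $4R/g\le36PR/H$ and $R\ge H$. Hence $\alpha\le43PR/H$, and
$$\sum_{p=1}^PT_p\le\frac{\alpha7^{P+1}}6\le51\cdot14^P\,\frac RH.$$
Choose
$$P=\Big\lfloor\min\Big\{\frac{G(A-1)S}4,\ \log_{14}\frac{HK}{102R}\Big\}\Big\rfloor.$$
For $R\le cHK$, we have $P\ge2$ and $P=\Omega(\min\{HSA,\log(HK/R)\})$. Lemma 9 applies and proves part (a). ∎

### C.3 Adversarial initial states

Let $P=\lfloor S/4\rfloor$, and use initial states $1,\dots,P$, all owned by the learner. At state $j$, action $1$ enters the bank. Every other action leads to WIN with probability $s_j/G$, and to LOSE otherwise. In stage $j$, the adversary starts every episode at state $j$.

An episode of stage $j$ that avoids the bank has expected reward $s_j$ and $Z_k=0$. So the right side of (2) gives the expected reward of every episode in that stage.

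In $\mathcal G_p$, state $j$ has value $\max\{s_j,y_p\}\ge s_j$, and state $p$ has value $y_p=s_p+g/4$. Summing over the stages gives
$$R\ \ge\ \frac g4T_p-\frac g4\,\mathbb E\sum_kZ_k\ \ge\ \frac g4(T_p-P\lambda).$$
It follows that
$$\sum_{p=1}^PT_p\le P^2\lambda+\frac{4P(P+1)R}G.$$
Under the hypotheses of part (b), this is at most $K/2$. Lemma 9 completes the proof. ∎

## Appendix D. Proof of Theorem 4

**Part I: Regret bound.** We use the following inequality [16]. If $\widehat p$ is the empirical law of $t$ independent samples from a law $p$ on $S$ points, then
$$\Pr[\|\widehat p-p\|_1\ge\varepsilon]\le2^Se^{-t\varepsilon^2/2}.$$
The next states observed at a fixed triple form an initial segment of an i.i.d. sequence. A union bound over triples and over $t_1,\dots,t_J$ shows that, with probability at least $1-1/K$, every estimate satisfies $H\|\widehat{\mathbb P}_h-\mathbb P_h\|_1\le\gamma_h$.

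Let $\mathcal E_k$ be the event that this holds for all estimates made before episode $k$. The episodes in which $\mathcal E_k$ fails contribute at most $H$ to the expected regret in total.

All $Q$ and $V$ values stay in $[0,H]$. On $\mathcal E_k$, the inequality $V_{h+1}\ge V^\star_{h+1}$ implies
$$r_h+\widehat{\mathbb P}_hV_{h+1}+\gamma_h\ge r_h+\mathbb P_hV_{h+1}\ge Q^\star_h.$$
Both maximum and minimum preserve order. Induction over updates and steps therefore gives $Q_h\ge Q_h^\star$ and $V_h\ge V^\star_h$ in episode $k$.

Let $e_h^k$ be $2\gamma_h(x_h^k,a_h^k)$ if that triple has an estimate in episode $k$, and $H$ otherwise. At a learner state, step 3 ensures $V_h(x_h^k)\le Q_h(x_h^k,a_h^k)+\Delta$. At an adversary state, the same holds for every action, because $V_h$ is a minimum. Hence, on $\mathcal E_k$,
$$V_h(x_h^k)\le\big[r_h+\mathbb P_hV_{h+1}\big](x_h^k,a_h^k)+e_h^k+\Delta.$$
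The event $\mathcal E_k$ and the values used in episode $k$ are determined before it starts. Summing over $h$ and $k$ and taking expectations gives
$$\mathbb E[\mathrm{Regret}(K)]\le H+H\Delta K+\mathbb E\sum_{k,h}e_h^k.$$

The schedule satisfies
$$t_1\le2\kappa^\beta,\qquad t_{j+1}/\sqrt{t_j}\le2\kappa^\beta,\qquad\kappa/\sqrt{t_J}\le\kappa^\beta.$$
Each of the $HSA$ triples is visited at most $t_1$ times without an estimate. For $j<J$, it is visited at most $t_{j+1}$ times with the estimate made at $t_j$. In total there are at most $HK=HSA\kappa$ visits with estimates made at $t_J$. Therefore
$$\sum_{k,h}e_h^k\le H^2SA\,\kappa^\beta\Big(2+4J\sqrt{2(S+\iota)}\Big),$$
which proves the regret bound.

**Part II: Bounds on switching cost.** Each triple triggers at most $J$ updates. So $N^{\rm gl}_{\rm switch}\le HSAJ$ and $N_{\rm switch}\le H^2S^2AJ$.

An action maximizes $Q_h(x,\cdot)$ when it is adopted, and $V_h(x)$ never increases. By the time that action is abandoned, its $Q$ value has therefore fallen by more than $\Delta$. Since $Q$ values are nonincreasing and lie in $[0,H]$, each action is abandoned at most $H/\Delta$ times at each $(h,x)$. Summing over triples gives $N_{\rm switch}\le H^2SA/\Delta$. ∎
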